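# Multi-Task Learning under Unknown Transformations and Its Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from related tasks should make each task easier to learn. We determine by how much in the model of Ben-David and Schuller (2003), where $n$ classification tasks are images of one distribution under unknown elements of a known group, and each task supplies $m$ examples. Let $V$ be the VC dimension of the hypothesis class and $d$ the largest VC dimension of an orbit. For $m\gtrsim V$, we show that the minimax excess risk is of order
$$\sqrt{d/m}+\sqrt{V/(nm)}+(V/m)\,n^{-\Theta(1/V)}$$
in the agnostic case, and of order $d/m+(V/m)\,n^{-\Theta(1/V)}$ in the realizable case. With enough tasks, the number of examples needed per task is therefore $\Theta(V+d/\varepsilon^2)$, respectively $\Theta(V+d/\varepsilon)$. Earlier guarantees can remain at $V/\varepsilon^2$ however many tasks there are. Our learning rules do not recover the transformations. One restricts empirical risk minimization to rough alignments of the tasks, and the other boosts predictors from different tasks without aligning them.

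## 1 Introduction

A learner often has to solve the same problem several times, each time in a different coordinate system. If the changes of coordinates were known, it could undo them and pool all of its data. What are the other tasks worth when these changes are unknown?

Ben-David and Schuller (2003) proposed a model for this question, developed further by Ben-David and Borbely (2008). There is an unknown distribution $P$ and a known group $\mathcal T$ of transformations. Each task is obtained by applying an unknown member of $\mathcal T$ to the instances drawn from $P$. Two typical situations are the following.

- **Uncalibrated Sensors.** Several cameras observe the same population, each with its own offset, rotation and scale.
- **Data Integration.** Several databases record the same kind of data, with an unknown correspondence between their attributes (Ben-David, Gehrke and Schuller, 2002).

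The hope is that the tasks together identify a good predictor up to a transformation, so that each task pays only for finding its own transformation. To our knowledge, the original analysis is still the best general one. It gives $O(d_{\mathbb H}(n)\log(1/\varepsilon)/\varepsilon^2)$ examples per task at constant confidence. Here $d_{\mathbb H}(n)$ is the dimension of Baxter (2000): the largest $r$ for which there are $n$ sets of $r$ points such that, however they are labeled, a single orbit of predictors has a member fitting each set. This dimension can be as large as that of the whole class, and the optimal sample complexity of the model was not known.

**Our Contributions.** Let $\mathcal X$ be an instance space, taken countable to avoid questions of measurability. Let $\mathcal T$ be a group of bijections of $\mathcal X$, and let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be closed under composition with $\mathcal T$. The *orbit* of a predictor $h$ is $h\circ\mathcal T=\{h\circ T:T\in\mathcal T\}$. We assume
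$$\mathrm{vc}(\mathcal H)\le V\qquad\text{and}\qquad \mathrm{vc}(h\circ\mathcal T)\le d\quad\text{for all }h\in\mathcal H .$$
For $(x,y)\sim P$, write $T(P)$ for the law of $(T(x),y)$ and $\mathrm{err}(h,P)=\Pr[h(x)\ne y]$. We use the same notation for samples.

The tasks are $P_i=T_i(P)$ for $i\in[n]$. The learner knows $\mathcal H$ and $\mathcal T$, receives $m$ independent examples from each task, and outputs arbitrary predictors $\hat h_1,\dots,\hat h_n$. Since $\mathcal T$ is a group, any set of predictors closed under $\mathcal T$ has the same optimal risk on all tasks. The goal is to minimize
$$\max_{i\in[n]}\ \mathbb E\,\mathrm{err}(\hat h_i,P_i)-\mathsf{OPT},\qquad\text{where }\mathsf{OPT}=\inf_{h\in\mathcal H}\mathrm{err}(h,P).\tag{1}$$

Take the supremum of (1) over $P,T_1,\dots,T_n$, then the infimum over learners, then the supremum over $(\mathcal X,\mathcal H,\mathcal T)$ as above. Call the result $\mathcal E^{\rm ag}$. Define $\mathcal E^{\rm re}$ in the same way, allowing only distributions on which some $h\in\mathcal H$ has zero error. Throughout, $c$ and $C$ are positive universal constants whose values may change.

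**Theorem 1.1.** *Let $V\ge2$, $1\le d\le V$ and $n\ge1$. If $m\ge CV$, then*
$$c\left(\sqrt{\frac dm}+\sqrt{\frac V{nm}}+\frac Vm\,n^{-2/V}\right)\le\mathcal E^{\rm ag}\le C\left(\sqrt{\frac dm}+\sqrt{\frac V{nm}}+\frac Vm\,n^{-c/V}\right),$$
$$c\left(\frac dm+\frac Vm\,n^{-2/V}\right)\le\mathcal E^{\rm re}\le C\left(\frac dm+\frac Vm\,n^{-c/V}\right).$$
*If $m\le V-2$, both quantities are at least $1/2$ for every $n$.*

The proof has three parts.

1. In Section 2 (Theorem 2.2), we obtain excess risk $O(\sqrt{d/m}+\sqrt{V/(nm)}+V/m)$, which is optimal for all $n\le2^V$. Example 1 shows that the previously studied learning rule does not attain it.
2. In Section 3 (Theorem 3.1), we reduce the term $V/m$ by boosting across tasks. This gives the upper bounds for large $n$.
3. In Section 4 (Theorem 4.1 and Proposition 4.2), we show that every term is necessary for every learner.

**Implications.** For small $\varepsilon$, these bounds give the following worst-case numbers of examples per task.

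| Number of tasks | Agnostic | Realizable |
|---|---|---|
| $n\le 2^V$ | $\Theta\big((d+V/n)/\varepsilon^2+V/\varepsilon\big)$ | $\Theta(V/\varepsilon)$ |
| $n\ge(1/\varepsilon)^{CV}$ | $\Theta(d/\varepsilon^2+V)$ | $\Theta(d/\varepsilon+V)$ |

In particular, if $\varepsilon\le d/V$, then $\lceil V/d\rceil$ tasks suffice to learn with $O(d/\varepsilon^2)$ examples each. This holds for every class and group, and it matches the guarantee of a learner that is told the best orbit. In the realizable case, other tasks save at most a constant factor in the worst case until their number is exponential in $V$.

## 2 Minimizing Risk over Rough Alignments

The multi-task empirical risk minimizer (ERM) of Ben-David and Borbely (2008) solves
$$\min_{h\in\mathcal H}\ \min_{T_1',\dots,T_n'\in\mathcal T}\ \frac1n\sum_{i=1}^n\mathrm{err}(h\circ T_i',S_i)\tag{2}$$
and uses $h\circ T_i'$ on task $i$. This rule can send different tasks to different parts of the domain and overfit each of them separately.

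**Example 1.** Let $\mathcal X=[V]\times\mathbb Z$, and let $\mathcal T$ shift the second coordinate, which we call the row. For each $\omega=(\omega_1,\dots,\omega_n)\in(\{\pm1\}^V)^n$, let $h_\omega$ have pattern $\omega_i$ on row $a_{\omega,i}$ and equal $-1$ elsewhere. The numbers $a_{\omega,i}$ are distinct powers of two. Let $\mathcal H$ consist of all shifts of these predictors. Giving each predictor its own copies of the points is a device from the lower bounds of Montasser, Hanneke and Srebro (2019) and Montasser, Shao and Abbe (2024).

Two positive points in different rows determine the predictor, so a shattered set of three or more points lies in one row. An orbit has at most $n+1$ patterns on a row. Hence $\mathrm{vc}(\mathcal H)=V$, and orbits have VC dimension at most $\max\{2,\log_2(n+1)\}$.

Let $m\ge CV$. Let every task be uniform on row $0$, with independent labels of mean $\sqrt{V/m}$. Some orbit contains an empirically best pattern for each of the $n$ samples, so every solution of (2) uses such a pattern on each task. By the Berry–Esseen theorem, each point has a strict majority of negative labels with constant probability. The excess risk is therefore $\Omega(\sqrt{V/m})$. For $n=V$ and $m\ge V^2$, the rule below achieves $O(\sqrt{\log(V)/m})$.

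**Candidate Lists.** In Sections 2 and 3, the learner draws up to seven independent samples of size $m$ from each task. Replacing $m$ by $\lfloor m/7\rfloor$ changes only the constants in Theorem 1.1.

Fix any rule $\mathsf{ERM}$ that maps a realizable sample to a consistent member of $\mathcal H$. Let $S|_h$ be the subsequence of $S$ that $h$ labels correctly. As in the agnostic-to-realizable reduction of Hopkins et al. (2022), we list all possible outputs:
$$\mathcal L(S)=\{\mathsf{ERM}(S|_h):h\in\mathcal H\}.$$
By Sauer's lemma, $|\mathcal L(S)|\le(em/V)^V$ when $|S|=m\ge V$.

For the analysis, fix a comparator $h^\star\in\mathcal H$ and let $R=\{(x,y):h^\star(x)=y\}$. Write a sample from task $i$ as $S_i=T_i(Z_i)$ with $Z_i\sim P^m$, and define
$$g_i=\mathsf{ERM}\big(S_i|_{h^\star\circ T_i^{-1}}\big)\in\mathcal L(S_i),\qquad\tilde g_i=g_i\circ T_i\in\mathcal H.\tag{3}$$
The predictor $\tilde g_i$ is a function of $Z_i$, and it is correct on every example of $Z_i$ that lies in $R$. For an example $z$, let $p_i(z)$ be the probability over $Z_i$ that $\tilde g_i$ errs on $z$. The following lemma is proved in Appendix A.

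**Lemma 2.1.** *There is a universal constant $C_0\ge1$ for which the following hold.*

*(a) Let $Q$ be a distribution on $R$ with $\eta Q\le P$ pointwise, where $\eta\in(0,1]$. Then $Z_i$ can be generated jointly with $N_i\sim\mathrm{Bin}(m,\eta)$ so that $\mathbb E[\mathrm{err}(\tilde g_i,Q)\mid N_i]\le C_0\sqrt{V/N_i}$ whenever $N_i\ge1$.*

*(b) $\mathbb E_{z\sim P}[\mathbf 1_R(z)\,p_i(z)^3]\le6C_0^2V/m$.*

**The Learning Rule.** Let $\mathcal M$ be the class of majority votes of five members of $\mathcal H$. It is closed under $\mathcal T$, has VC dimension $O(V)$, and has orbits of VC dimension $O(d)$. Following Ben-David et al. (2010), we compare distributions by the pseudometric
$$\Delta(\mu,\nu)=\sup_{g,g'\in\mathcal M}\big|\mu(g\ne g')-\nu(g\ne g')\big|.$$
Closure gives $\Delta(T(\mu),T(\nu))=\Delta(\mu,\nu)$. Set $\tau=C_1(V/m)^{1/4}$, where $C_1$ is a sufficiently large universal constant.

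> **Algorithm 1: ERM over rough alignments.**
> 1. Draw five samples from task 1. Let $\mathcal G\subseteq\mathcal M$ be the set of majority votes that take one member from each of their five lists.
> 2. Draw a fresh sample $S_i$ from each task. Let $\hat{\mathcal T}_i=\{T\in\mathcal T:\Delta(T(S_i),S_1)\le2\tau\}$, replaced by $\mathcal T$ if it is empty.
> 3. Choose $\hat g\in\mathcal G$ and $\hat T_i\in\hat{\mathcal T}_i$ to minimize $\sum_i\mathrm{err}(\hat g\circ\hat T_i,S_i)$.
> 4. For each task, output an empirical risk minimizer over $\hat g\circ\mathcal T$ on a fresh sample.
>
> If $n>V$, Steps 2 and 3 use only the first $V$ tasks.

**Theorem 2.2.** *For $m\ge V$ and every task $i$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{err}(\hat h_i,P_i)\le\mathsf{OPT}+C\left(\sqrt{\frac dm}+\sqrt{\frac V{nm}}+\frac Vm\right).$$

The tolerance $\tau$ can be much larger than this excess risk, so the proof cannot treat the aligned samples as samples from one distribution. It uses the constraint only to control covering numbers.

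*Proof.* Renaming the base distribution, assume $P=P_1$ and $T_1=\mathrm{id}$. In analyzing Steps 2 and 3 we may assume $n\le V$, since the second term of the bound is at most the first when $n=V$.

*The candidates contain a good predictor.* The set $\mathcal G$ contains a majority of five independent copies of $\tilde g_1$. This majority errs on $z$ with probability at most $10p_1(z)^3$. Lemma 2.1(b) gives
$$\mathbb E\min_{g\in\mathcal G}\mathrm{err}(g,P)\le\mathrm{err}(h^\star,P)+CV/m.\tag{4}$$
We now condition on $\mathcal G$. Note that $\log|\mathcal G|\le5V\log(em/V)$.

*The true alignments are feasible.* Let $E$ be the event that $\Delta(S_i,P_i)\le\tau$ for all $i$. The disagreement sets of $\mathcal M$ have VC dimension $O(V)$, so $\mathbb E\Delta(S_i,P_i)\le C\sqrt{V/m}$. McDiarmid's inequality with deviation $(V/m)^{1/4}$ then gives
$$\Pr[E^c]\le ne^{-2\sqrt{mV}}\le V/m.$$
Define the nonrandom sets $\mathcal T_i^\circ=\{T:\Delta(T(P_i),P)\le4\tau\}$. On $E$, invariance of $\Delta$ and the triangle inequality give
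$$T_i^{-1}\in\hat{\mathcal T}_i\subseteq\mathcal T_i^\circ,\qquad\Delta(T(S_i),P)\le5\tau\quad\text{for all }T\in\mathcal T_i^\circ.\tag{5}$$

*The feasible tuples have small entropy.* Let
$$\mathcal J=\{(g\circ T_1',\dots,g\circ T_n'):g\in\mathcal G,\ T_i'\in\mathcal T_i^\circ\}.$$
Evaluate the $i$th component of a tuple on $S_i$, and use normalized Hamming distance on the resulting $nm$ values. We claim that on $E$, for every $\rho\in(0,1]$, the class $\mathcal J$ has a $\rho$-cover whose log-size is at most
$$C(V+nd)\log(2/\rho).\tag{6}$$

If $\rho\ge20\tau$, let $\mathcal G_\rho\subseteq\mathcal G$ be a smallest $\rho/4$-cover of $\mathcal G$ under $P$. Otherwise let $\mathcal G_\rho=\mathcal G$. In both cases $\log|\mathcal G_\rho|\le CV\log(2/\rho)$. The first case is Haussler's bound, and the second follows from $m/V<(20C_1/\rho)^4$.

Given a tuple, keep its transformations and replace $g$ by its representative $g'\in\mathcal G_\rho$. By (5), the tuple moves by at most $\rho/4+5\tau\le\rho/2$ in the first case. In the second case it does not move. Next, for each $g'$ and $i$, cover the orbit $g'\circ\mathcal T$ on $S_i$ to accuracy $\rho/2$. Each such cover has log-size at most $Cd\log(2/\rho)$. Taking products over $i$ proves (6).

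*Conclusion.* Let
$$\xi=\sup_{f\in\mathcal J}\Big|\frac1n\sum_i\big(\mathrm{err}(f_i,S_i)-\mathrm{err}(f_i,P_i)\big)\Big|.$$
The class $\mathcal J$ does not depend on $S_1,\dots,S_n$, so symmetrization applies. Bound the empirical Rademacher average by Dudley's integral and (6) on $E$, and by $1$ on $E^c$. This gives
$$\mathbb E\xi\le C\sqrt{(V+nd)/(nm)}+2V/m.$$
On $E$, the chosen tuple lies in $\mathcal J$, and $(g\circ T_i^{-1})_i$ is feasible for every $g\in\mathcal G$. Therefore
$$\inf_{T}\mathrm{err}(\hat g\circ T,P)\le\frac1n\sum_i\mathrm{err}(\hat g\circ\hat T_i,P_i)\le\min_{g\in\mathcal G}\mathrm{err}(g,P)+2\xi.$$
The infimum on the left is the same for every task. The event $E^c$ adds at most $V/m$ to its expectation, and Step 4 adds $C\sqrt{d/m}$. Combine this with (4) and take the infimum over $h^\star$. ∎

**Remark 2.3.** Step 4 can also be run on a new task $T(P)$ with $m_0$ examples. The same bound holds with an additional term $C\sqrt{d/m_0}$.

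## 3 Many Tasks: Boosting without Alignment

The term $V/m$ arises because all candidates in Algorithm 1 come from one task, whose sample says little about regions of mass well below $V/m$. Among very many tasks, however, some task will by chance have a large multiple of $V$ examples in any given such region. Its predictor is then a weak learner for that region. We combine these predictors by a vote and leave the transformation of each voter as a free parameter.

Let $s=\lceil(48C_0)^2V\rceil$ and $k=\lfloor\sqrt n\rfloor$. Divide the first $k^2$ tasks into blocks $B_1,\dots,B_k$ of size $k$, and draw a first sample $S_i$ from each task. Put $\mathcal L_i=\mathcal L(S_i)$ in the agnostic case and $\mathcal L_i=\{\mathsf{ERM}(S_i)\}$ in the realizable case. In the latter case we take $h^\star$ to have zero error, so that $g_i\in\mathcal L_i$ in both cases.

A *committee* is a tuple $\mathbf g=(g^1,\dots,g^k)$ with $g^j\in\bigcup_{i\in B_j}\mathcal L_i$. Let $\mathcal K$ be the set of committees. Define
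$$\mathcal F_{\mathbf g}=\Big\{\frac1k\sum_{j=1}^kg^j\circ T_j':T_1',\dots,T_k'\in\mathcal T\Big\},\qquad\mathrm{mar}(\mathbf g)=\inf_{f\in\mathcal F_{\mathbf g}}P\big(yf(x)\le\tfrac12\big).$$
The class $\mathcal F_{\mathbf g}$ is closed under $\mathcal T$, so the margin error $\mathrm{mar}(\mathbf g)$ is the same on all tasks. Its Rademacher average is at most the mean of those of its $k$ orbits. Thus, for any points $x_1,\dots,x_v$ and independent uniform signs $\sigma_l$,
$$\mathbb E_\sigma\sup_{f\in\mathcal F_{\mathbf g}}\Big|\sum_{l=1}^v\sigma_lf(x_l)\Big|\le C_0\sqrt{dv}.\tag{7}$$
As in margin bounds for voting (Schapire et al., 1998; Koltchinskii and Panchenko, 2002), this does not depend on $k$. The learner selects a committee using all tasks together, in one of two ways.

**Realizable Case.** Lemma 3.3 below gives a prediction rule $\mathbb A_{\mathbf g}$ for each committee. Train it on a second sample $S_i'$ from each task, and count its mistakes on a third. Choose the committee $\hat{\mathbf g}$ with the fewest mistakes summed over all tasks, breaking ties by a fixed order on $\mathcal K$. Output $\hat h_i=\mathbb A_{\hat{\mathbf g}}(S_i')$.

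**Agnostic Case.** Let $\phi(t)=\min\{1,\max\{0,1-2t\}\}$. Let $\hat r_i(\mathbf g)$ be the minimum over $f\in\mathcal F_{\mathbf g}$ of the average of $\phi(yf(x))$ on a second sample from task $i$. Choose $\hat{\mathbf g}$ to minimize $\sum_i\hat r_i(\mathbf g)$. For each task, minimize the same loss over $\mathcal F_{\hat{\mathbf g}}$ on a third sample, and output the sign of the minimizer.

**Theorem 3.1.** *Suppose $m\ge s$ and $k\ge4e^s$. In the realizable case, every task satisfies*
$$\mathbb E\,\mathrm{err}(\hat h_i,P_i)\le C\Big(\frac dm+\frac Vm\,k^{-1/s}\Big).$$
*In the agnostic case, if also $m\le V^2$, every task satisfies*
$$\mathbb E\,\mathrm{err}(\hat h_i,P_i)\le\mathsf{OPT}+C\Big(\sqrt{\frac dm}+\frac Vm\,k^{-1/s}\Big).$$

The upper bounds of Theorem 1.1 follow from this theorem and Theorem 2.2:

- If $k<4e^s$, then $n^{-1/V}$ is bounded below by a universal constant. Use Theorem 2.2 in the agnostic case. In the realizable case, run the one-inclusion algorithm on each task separately, which has error at most $V/(m+1)$.
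- If $m>V^2$, then $V/m\le\sqrt{d/m}$, so Theorem 2.2 gives the agnostic bound.
- In all remaining cases, use Theorem 3.1 and $k^{-1/s}\le2n^{-1/(2s)}$.

The main step is to show that a good committee exists. We use the minimax view of boosting (Freund and Schapire, 1996), with the adversary restricted to distributions of bounded density as in the hard-core lemma (Impagliazzo, 1995).

**Lemma 3.2.** *If $m\ge s$ and $k\ge4e^s$, then*
$$\mathbb E\min_{\mathbf g\in\mathcal K}\mathrm{mar}(\mathbf g)\le\mathrm{err}(h^\star,P)+C\,\frac Vm\,k^{-1/s}.$$

*Proof.* Set $\eta=\frac{es}m(4/k)^{1/s}$, so that $\eta\le s/m\le1$. Let $\mathcal Q$ be the convex set of distributions $Q$ on $R$ with $\eta Q\le P$. If $\mathcal Q$ is empty, then $P(R)<\eta$. In that case $\mathrm{err}(h^\star,P)+\eta>1$, and there is nothing to prove.

Since $(1-s/m)^{m-s}\ge e^{-s}$, we have
$$\Pr[\mathrm{Bin}(m,\eta)\ge s]\ge\binom ms\eta^s(1-\eta)^{m-s}\ge\Big(\frac{m\eta}{es}\Big)^s=\frac4k.\tag{8}$$

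*A game in each block.* Fix a block $B$. A *selector* $\kappa$ maps the samples $(Z_i)_{i\in B}$ to a distribution over $B$. With $I$ drawn from that distribution, define the payoff $u(\kappa,Q)=\mathbb E\,\mathrm{err}(\tilde g_I,Q)$. Selectors appear only in the analysis, so they may depend on $P$, $h^\star$ and the true transformations.

Given $Q\in\mathcal Q$, generate the samples independently as in Lemma 2.1(a). Let $I$ be the first index with $N_i\ge s$, or the first index of $B$ if there is none. The conditional law of $I$ given the samples is a selector. By (8), its payoff against $Q$ is at most
$$C_0\sqrt{V/s}+(1-4/k)^k\le\tfrac1{48}+e^{-4}\le\tfrac1{24}.$$
The selectors form a countable product of simplices, which is compact and convex. The payoff is affine in each argument, and it is continuous in $\kappa$ by dominated convergence. By the minimax theorem (Appendix A), a single selector has payoff at most $1/24$ against every $Q\in\mathcal Q$.

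*Voting across blocks.* Use such a selector independently in each block, obtaining $I_1,\dots,I_k$. Then $\mathbf g=(g_{I_1},\dots,g_{I_k})$ is a committee, and $f=\frac1k\sum_j\tilde g_{I_j}$ belongs to $\mathcal F_{\mathbf g}$ by (3). Let
$$q(z)=\frac1k\sum_{j=1}^k\Pr[\tilde g_{I_j}\text{ errs on }z].$$
We have $\mathbb E_Q\,q\le1/24$ for all $Q\in\mathcal Q$. Hence the set $\{z\in R:q(z)>1/24\}$ has $P$-mass less than $\eta$, since otherwise $P$ conditioned on it would belong to $\mathcal Q$.

Fix any other $z=(x,y)\in R$. The event $yf(x)\le1/2$ means that at least $k/4$ voters err on $z$. These errors are independent, and their expected number is $kq(z)$. Since $4eq(z)\le1/2$ and $k\ge12$, the Chernoff bound gives
$$\Pr[yf(x)\le\tfrac12]\le(4eq(z))^{k/4}\le C\,2^{-k/4}q(z)^3.$$
A union bound within each block gives $q\le\frac1k\sum_{i\le k^2}p_i$. By Minkowski's inequality and Lemma 2.1(b), $\mathbb E_P[\mathbf 1_Rq^3]\le Ck^3V/m$. Altogether,
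$$\mathbb E\,\mathrm{mar}(\mathbf g)\le P(R^c)+\eta+Ck^32^{-k/4}\,V/m.$$
The first term is $\mathrm{err}(h^\star,P)$. Each of the other two is at most $C(V/m)k^{-1/s}$. ∎

For the realizable case we also need a fast rate in terms of the margin error. The next lemma is proved in Appendix B.

**Lemma 3.3.** *For each committee $\mathbf g$ there is a deterministic rule $\mathbb A_{\mathbf g}$, not depending on $P$, such that*

*(a) $\mathbb A_{\mathbf g}(T(S))(T(x))=\mathbb A_{\mathbf g}(S)(x)$ for all $S$, $x$ and $T\in\mathcal T$;*

*(b) $\mathbb E_{S\sim P^m}\,\mathrm{err}(\mathbb A_{\mathbf g}(S),P)\le C(\mathrm{mar}(\mathbf g)+d/m)$.*

*Proof of Theorem 3.1.* In the realizable case, $\log|\mathcal K|\le k\log k$. In the agnostic case, $m\le V^2$ gives $\log|\mathcal K|\le k(\log k+V\log(eV))$. Since $k\ge e^V$, both bounds are at most $Ck^2\le Cn$. We condition on the first samples, and hence on $\mathcal K$.

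*Realizable case.* Let $W_{\mathbf g}$ be the total number of mistakes on the third samples. Given the second samples, it is a sum of independent indicators with mean
$$w_{\mathbf g}=m\sum_i\mathrm{err}(\mathbb A_{\mathbf g}(S_i'),P_i).$$
Thus $\mathbb Ee^{-W_{\mathbf g}}\le e^{-w_{\mathbf g}/2}$, and Jensen's inequality gives $\mathbb E\max_{\mathbf g}(w_{\mathbf g}/2-W_{\mathbf g})\le\log|\mathcal K|$. Since $\hat{\mathbf g}$ minimizes $W_{\mathbf g}$,
$$\mathbb E\,w_{\hat{\mathbf g}}\le2\min_{\mathbf g}w_{\mathbf g}+2\log|\mathcal K|.$$
Divide by $nm$, average over the second samples, and apply Lemma 3.3. We obtain
$$\frac1n\sum_i\mathbb E\,\mathrm{err}(\hat h_i,P_i)\le C\Big(\min_{\mathbf g}\mathrm{mar}(\mathbf g)+\frac dm\Big).$$
By Lemma 3.3(a), all mistake counts and risks are unchanged if we apply $T_i^{-1}$ to $P_i$ and to the second and third samples of task $i$. The resulting pairs of samples are i.i.d. across tasks, and the choice of $\hat{\mathbf g}$ is symmetric in them. So all $n$ terms on the left are equal. Lemma 3.2 finishes this case.

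*Agnostic case.* Let $r(\mathbf g)=\inf_{f\in\mathcal F_{\mathbf g}}\mathbb E_P\,\phi(yf(x))$. This is the same on all tasks and is at most $\mathrm{mar}(\mathbf g)$. By (7), symmetrization and contraction, the expected uniform deviation of the loss over $\mathcal F_{\mathbf g}$ on $m$ examples is at most $C\sqrt{d/m}$. In particular, $|\mathbb E\hat r_i(\mathbf g)-r(\mathbf g)|\le C\sqrt{d/m}$.

Changing one example changes $\hat r(\mathbf g)=\frac1n\sum_i\hat r_i(\mathbf g)$ by at most $1/(nm)$. McDiarmid's inequality and the sub-Gaussian maximal inequality give
$$\mathbb E\max_{\mathbf g}|\hat r(\mathbf g)-\mathbb E\hat r(\mathbf g)|\le C\sqrt{\frac{\log(2|\mathcal K|)}{nm}}\le\frac C{\sqrt m}.$$
Therefore $\mathbb E\,r(\hat{\mathbf g})\le\min_{\mathbf g}\mathrm{mar}(\mathbf g)+C\sqrt{d/m}$. The final minimization adds another $C\sqrt{d/m}$, and $\phi(yf(x))=1$ whenever the sign of $f$ errs. Apply Lemma 3.2 and take the infimum over $h^\star$. ∎

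## 4 Limits of Sharing across Tasks

The slow decay in $n$ is unavoidable, even when every orbit has VC dimension at most one. The bounds in this section also hold for randomized learners and for the risk averaged over tasks.

**Theorem 4.1.** *For every $V\ge2$ there is $(\mathcal X,\mathcal H,\mathcal T)$ with $\mathrm{vc}(\mathcal H)\le V$ and all orbits of VC dimension at most $1$, such that the following holds. For all $n$ and $m$, the worst-case expected error of every learner on realizable tasks is at least*
$$\frac12\quad\text{if }m\le V-2,\qquad\qquad\frac{V-1}{4em}\,(4n)^{-1/(V-1)}\quad\text{if }m\ge V-1.$$

The construction, given in Appendix C, treats the labeling as a secret in the sense of Shamir (1979). The secret is a sum of shares, one for each way in which examples might be divided among tasks. The unknown transformations mask the share that belongs to the division that actually occurs.

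The other terms come from classical single-task lower bounds.

**Proposition 4.2.** *If $m\ge d$, then $\mathcal E^{\rm ag}\ge c\sqrt{d/m}$ and $\mathcal E^{\rm re}\ge cd/m$. If $nm\ge V$, then $\mathcal E^{\rm ag}\ge c\sqrt{V/(nm)}$.*

Since $\mathcal E^{\rm ag}\ge\mathcal E^{\rm re}$ and $V-1\ge V/2$, these two results give the lower bounds of Theorem 1.1.

## 5 Related Work and Discussion

**Transformation-Related Tasks.** Ben-David and Schuller (2003) and Ben-David and Borbely (2008) are the closest earlier works. They apply Baxter's uniform convergence theorem to the family of orbits, and they use relatedness to turn a guarantee on average into one for each task. Our proofs use relatedness in two further places: to cover all tasks with one net, and to regard a rare sample from one task as information about every other task. On the class of Theorem 4.1, a bound in terms of $d_{\mathbb H}(n)$ asks for $\Omega(V/\varepsilon^2)$ examples per task for every $n$ (Remark C.1). Our results show that $O(V+1/\varepsilon^2)$ suffice for large $n$.

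**Shared Representations.** When the task distributions are arbitrary, the sample complexity is governed by the dimension of the joint class of predictor tuples (Baxter, 2000; Aliakbarpour et al., 2024). An improvement must therefore use a relation between the distributions. Maurer, Pontil and Romera-Paredes (2016) split the risk into a shared term and a task-specific term, assuming that the task-specific maps are Lipschitz. Theorem 2.2 obtains such a split without regularity assumptions on the transformations. The price is the term $V/m$, which Theorem 4.1 shows to be necessary for $n\le2^V$.

**Metalearning with Few Examples.** Aliakbarpour et al. (2024) showed that exponentially many tasks can compensate for very small samples, because a few of those samples certify that a representation is poor. Their bounds require small certificates of non-realizability and a VC bound on the associated predicates. Alon et al. (2024) characterize this effect for ERM over finite families. Section 3 also exploits rare samples. It uses them to construct predictors, needs neither condition, and allows arbitrary label noise.

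**Other Notions of Relatedness.** Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove limits on adaptation when tasks share an optimal classifier but differ in how informative they are. In our model all tasks are equally informative, and the difficulty comes from their unknown coordinates.

**What Remains Open.** We have not determined the constant in the exponent of $n^{-\Theta(1/V)}$. Nor have we located the exact sample size, between $V-1$ and $CV$, at which additional tasks begin to help. Our rules are improper, and we make no claim about their computational efficiency.

## Appendix A. Uniform Convergence and Other Tools

Besides the usual symmetrization, contraction and concentration inequalities (Boucheron, Lugosi and Massart, 2013), we use the following facts. Let $\mathcal G$ be a binary class of VC dimension at most $v$, where $v\ge1$.

1. **Uniform convergence.** There is a universal $C_0\ge1$ such that $\mathbb E_\sigma\sup_{g}|\sum_{l\le N}\sigma_lg(x_l)|\le C_0\sqrt{vN}$ for all points $x_1,\dots,x_N$. Consequently, $\mathbb E_{S\sim Q^N}\sup_g|\mathrm{err}(g,S)-\mathrm{err}(g,Q)|\le C_0\sqrt{v/N}$ for all $Q$.
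2. **Covering** (Haussler, 1995). For every distribution $\mu$ and $\rho\in(0,1]$, the class $\mathcal G$ contains a $\rho$-cover of itself under $\mu(g\ne g')$ of size at most $(C/\rho)^v$.
3. **Composition.** By Sauer's lemma, a fixed Boolean combination of a bounded number of classes of VC dimension at most $v$ has VC dimension $O(v)$.
4. **One-inclusion graphs** (Haussler, Littlestone and Warmuth, 1994). The subgraph of the hypercube induced by $Y\subseteq\{\pm1\}^M$ has an orientation with all out-degrees at most $\mathrm{vc}(Y)$. The resulting learner for $\mathcal G$ has expected error at most $v/(m+1)$ in the realizable case.
5. **Minimax theorem** (Fan, 1953). Let $A$ be a compact convex set and $B$ a nonempty convex set. If $u:A\times B\to\mathbb R$ is convex and continuous in its first argument and concave in its second, then $\min_A\sup_Bu=\sup_B\min_Au$.

*Proof of Lemma 2.1.* (a) Write $P=\eta Q+(1-\eta)P'$ for a distribution $P'$. Draw each example from $Q$ with probability $\eta$ and from $P'$ otherwise, and let $N_i$ count the draws from $Q$. Given their positions, these examples are i.i.d. from $Q$. They lie in $R$, so $\tilde g_i\in\mathcal H$ labels all of them correctly. Fact 1 gives the claim.

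(b) We adapt the level-set argument of Aden-Ali et al. (2024). For $t\in(0,1)$, let $A_t=\{z\in R:p_i(z)>t\}$ and $\eta=P(A_t)$. If $\eta>0$, apply (a) to $Q=P(\cdot\mid A_t)$. By Jensen's inequality and $\mathbb E[1/(N_i+1)]\le1/(m\eta)$,
$$t\le\mathbb E\,\mathrm{err}(\tilde g_i,Q)\le C_0\,\mathbb E\sqrt{\frac{2V}{N_i+1}}\le C_0\sqrt{\frac{2V}{m\eta}}.$$
The middle bound also covers $N_i=0$, because $C_0\ge1$. Hence $P(A_t)\le2C_0^2V/(mt^2)$, and
$$\mathbb E_P[\mathbf 1_Rp_i^3]=\int_0^13t^2P(A_t)\,dt\le6C_0^2V/m.\qquad∎$$

## Appendix B. Proofs for Section 3

*Proof of Lemma 3.3.* We orient the whole hypercube, as in the agnostic one-inclusion algorithm of Long (1999). We treat small margins as undefined labels, as in Alon et al. (2021).

Let $M=m+1$. For $\mathbf x\in\mathcal X^M$ and $\mathbf y\in\{\pm1\}^M$, define
$$\lambda_{\mathbf x}(\mathbf y)=\min_{f\in\mathcal F_{\mathbf g}}\big|\{l:y_lf(x_l)\le\tfrac12\}\big|.$$
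Flipping one label changes this value by at most one. Applying the same $T\in\mathcal T$ to all points leaves the function $\lambda_{\mathbf x}$ unchanged.

For an integer $t\ge0$, let $Y_t=\{\mathbf y:\lambda_{\mathbf x}(\mathbf y)\le t\}$. Suppose $Y_t$ shatters a set $J$ of $v$ coordinates. Then for every $\sigma\in\{\pm1\}^J$, some $f\in\mathcal F_{\mathbf g}$ satisfies
$$\sum_{l\in J}\sigma_lf(x_l)\ge(v-t)/2-t.$$
By (7), $v\le3t+2C_0\sqrt{dv}$. Hence $\mathrm{vc}(Y_t)\le6t+16C_0^2d$.

Orient the graph on each $Y_t$ by Fact 4, making the choice depend only on the set $Y_t$. Give each edge of the hypercube the orientation it has in the first $Y_t$ that contains both endpoints. An edge at $\mathbf y$ is then oriented at level $\lambda_{\mathbf x}(\mathbf y)$ or $\lambda_{\mathbf x}(\mathbf y)+1$. So $\mathbf y$ has out-degree at most $C(\lambda_{\mathbf x}(\mathbf y)+d)$.

Given a sample $S$ and a test point, arrange the $M$ points in uniformly random order to form $\mathbf x$. The two label vectors that agree with $S$ on the training positions form an edge. Predict according to its head. This prediction is wrong exactly when the edge leaves the true label vector.

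For i.i.d. data, the position of the test point is uniform and independent of the ordered labeled sequence $(\mathbf x,\mathbf y)$. The probability of error is therefore at most $C(\mathbb E\lambda_{\mathbf x}(\mathbf y)+d)/M$, and $\mathbb E\lambda_{\mathbf x}(\mathbf y)\le M\,\mathrm{mar}(\mathbf g)$.

Let $\mathbb A_{\mathbf g}$ output the majority of these predictions over all orders, with ties sent to $+1$. This at most doubles the error, which proves (b). The rule depends on the points only through the functions $\lambda_{\mathbf x}$, which proves (a). ∎

## Appendix C. Proofs for Section 4

*Proof of Theorem 4.1.* Put $r=V-1$. We construct one finite instance for each integer $L\ge1$. The final instance is their disjoint union, with the product group acting on each part separately and with predictors extended by $-1$. A shattered set must lie in one part, so the dimension bounds are preserved.

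*The class.* Let $\mathbb F$ be the field with $2^L$ elements, and fix a bijection $\beta:\mathbb F\to\{\pm1\}^L$. Let $\Pi$ be the set of maps $\pi:[L]\to\mathbb F$ that take each value at most $r$ times. Set
$$G=\mathbb F^{\Pi},\qquad\mathcal X=([L]\times G)\cup\{x_0\}.$$
We call $t$ the *tag* of the point $(t,a)$. For $w\in G$, the transformation $T_w$ fixes $x_0$ and sends $(t,a)$ to $(t,a+w)$. For $v,u\in G$, define a curve and a label vector by
$$\gamma_{v,u}(t)=\big(v_\pi\,\pi(t)+u_\pi\big)_{\pi\in\Pi},\qquad\theta(v)=\beta\Big(\sum_{\pi\in\Pi}v_\pi\Big).$$
Let $h_{v,u}$ equal $\theta(v)_t$ at the point $(t,\gamma_{v,u}(t))$ for each $t$, and $-1$ at all other points. Let $\mathcal H=\{h_{v,u}:v,u\in G\}$.

We have $h_{v,u}\circ T_w=h_{v,u-w}$, so $\mathcal H$ is closed under the group. For fixed $v$, different values of $u$ give disjoint curves. Each point is thus positive for at most one member of an orbit, and orbits have VC dimension at most $1$.

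Suppose two predictors share $r+1$ positive points. Their curves then agree at $r+1$ distinct tags. Every $\pi\in\Pi$ takes at least two values on these tags, which determines both $v_\pi$ and $u_\pi$. So the two predictors are equal. Hence no set of $r+2$ points is shattered, and $\mathrm{vc}(\mathcal H)\le V$.

*The tasks.* Fix $\alpha\in(0,1]$, and draw $v,u_1,\dots,u_n$ independently and uniformly from $G$. The base distribution outputs $(x_0,-1)$ with probability $1-\alpha$. Otherwise it draws a uniform tag $t$ and outputs the point $(t,\gamma_{v,0}(t))$ with label $\theta(v)_t$. This distribution is realized by $h_{v,0}$. Task $j$ is its image under $T_{u_j}$.

Fix a task $i$ and draw a test example from it. Let $E$ be the event that:

- the test example has a tag;
- every task has at most $r-1$ tagged training examples; and
- all tags that occur, including the test tag, are distinct.

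This event depends only on which examples are tagged and on their tags. These are independent of $v,u_1,\dots,u_n$. Condition on any outcome of them for which $E$ holds.

Group the tags by task, counting the test tag with task $i$. The groups are disjoint and have size at most $r$. Since $|\mathbb F|\ge L$, some $\pi^\star\in\Pi$ is constant on each group. Let $b_j$ be its value on group $j$, with $b_j=0$ if the group is empty.

Coordinate $\pi^\star$ of every tagged instance from task $j$ equals
$$u_j'=v_{\pi^\star}b_j+(u_j)_{\pi^\star}.$$
All training and test instances are therefore functions of $u_1',\dots,u_n'$ and of the coordinates of $v,u_1,\dots,u_n$ other than $\pi^\star$. These variables are jointly independent of $v_{\pi^\star}$, because the $(u_j)_{\pi^\star}$ are independent and uniform.

It follows that $\theta(v)$ is uniform on $\{\pm1\}^L$ given all the instances. The test tag does not occur in training, so the test label is a fair coin given everything the learner sees. The expected error on task $i$ is thus at least
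$$\frac12\Pr[E]\ge\frac\alpha2\Big(1-n\Pr[\mathrm{Bin}(m,\alpha)\ge r]-\frac{(nm+1)^2}L\Big).$$

If $m\le r-1$, take $\alpha=1$ and let $L\to\infty$ to obtain $1/2$. If $m\ge r$, take $\alpha=\frac r{em}(4n)^{-1/r}$ and $L\ge4(nm+1)^2$. Then
$$\Pr[\mathrm{Bin}(m,\alpha)\ge r]\le(em\alpha/r)^r=\frac1{4n},$$
and the expected error is at least $\alpha/4$. These bounds hold on average over $v,u_1,\dots,u_n$, so they also hold in the worst case. ∎

**Remark C.1.** This class has $d_{\mathbb H}(n)\ge V-1$ for every $n$. Take $L\ge nr$, choose $n$ disjoint groups of $r$ tags, and choose $\pi^\star\in\Pi$ with a constant value $b_j$ on group $j$. Given any $\theta\in\{\pm1\}^L$, let $v$ be supported on $\pi^\star$ with $v_{\pi^\star}=\beta^{-1}(\theta)$. Then $h_{v,-b_jv}(t,0)=\theta_t$ for every $t$ in group $j$, and these $n$ predictors lie in one orbit.

*Proof of Proposition 4.2.* Let $\mathcal X=([d]\times\{\pm1\})\cup\{x_0\}$. For $\sigma\in\{\pm1\}^d$, let $T_\sigma(j,b)=(j,\sigma_jb)$ and $h_\sigma(j,b)=\sigma_jb$, with $T_\sigma(x_0)=x_0$ and $h_\sigma(x_0)=-1$. These $2^d$ predictors form one orbit, of VC dimension at most $d$. Fix a base distribution and choose the transformations of the tasks independently and uniformly. The other samples are then independent of the transformation and data of a given task, so single-task lower bounds apply.

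For the agnostic bound, let $(j,b)$ be uniform and let $y=b$ with probability $(1+\delta)/2$. In the task with transformation $T_\sigma$, the product $yb$ is a coin with mean $\delta\sigma_j$, independent of $b$. This is the standard problem of guessing the directions of $d$ biased coins. Taking $\delta=c\sqrt{d/m}$ gives expected excess risk $\Omega(\sqrt{d/m})$ (Anthony and Bartlett, 1999, Chapter 5).

For the realizable bound, let $y=b$, give each index $j$ total mass $1/(2m)$ with $b$ uniform, and put the remaining mass on $(x_0,-1)$. Each index is absent from the sample with probability at least $1/2$, and the learner then errs on it with probability $1/2$. The expected error is at least $d/(8m)$.

Finally, take the trivial group and all binary functions on $V$ points. The learner has $nm$ examples from one distribution, and the same classical agnostic bound gives $\Omega(\sqrt{V/(nm)})$. ∎
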